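# Continuity of the optimal set under left-hand side perturbations: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear semi-infinite problems with continuous coefficients, a theorem of Daniilidis, Goberna, López and Lucchetti asserts, in its preprint form, that three properties are equivalent under left-hand side perturbations: continuity of the optimal set relative to the consistent problems, its lower semicontinuity relative to the solvable problems, and uniqueness of the optimal solution. Two planar examples show that this equivalence is false as stated. At a solvable problem it becomes true once the second property is supplemented by the absence of lines in the feasible set, and the third by upper semicontinuity of the optimal value relative to its domain. Both supplements follow from the first property. The proof rests on two elementary lemmas, a rank-one change of variables and a compactness argument. We also characterize the first property in terms of the nominal problem alone.

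**Mathematics Subject Classification:** *Primary*: 49K40, 90C34; *Secondary*: 90C05, 90C31.

**Key words:** Optimal set mapping, semicontinuity, linear semi-infinite optimization.

## 1 Introduction

Fix a nonempty compact Hausdorff space $T$, a function $b\in\mathcal C(T,\mathbb R)$ and a vector $c\in\mathbb R^n\setminus\{\mathbf 0_n\}$. Each $a\in\mathcal C(T,\mathbb R^n)$ defines the problem

$$P(a):\qquad \inf\ c'x\quad\text{s.t.}\quad a_t'x\ge b_t,\ t\in T.$$

We write $\mathcal F(a)$, $\mathcal S(a)$ and $v(a)$ for its feasible set, optimal set and optimal value. The sets $\operatorname{dom}\mathcal F$ and $\operatorname{dom}\mathcal S$ consist of the parameters with $\mathcal F(a)\ne\emptyset$ and $\mathcal S(a)\neq\emptyset$, respectively. Only $a$ is perturbed, and perturbations are measured in the supremum norm.

The main result of Daniilidis, Goberna, López and Lucchetti on the optimal set [3, Theorem 4.11] states that the following properties of a parameter $\bar a$ are equivalent:

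- **(i)** $\mathcal S_{|\operatorname{dom}\mathcal F}$ is continuous at $\bar a$;
- **(ii)** $\mathcal S_{|\operatorname{dom}\mathcal S}$ is lower semicontinuous at $\bar a$;
- **(iii)** $\mathcal S(\bar a)$ is a singleton.

Here $\bar a\in\operatorname{dom}\mathcal S$ has to be understood, because (i) holds vacuously when $\mathcal S$ is empty near $\bar a$. All references to [3] concern the preprint. We have not compared it with the journal version, whose statements may differ.

This equivalence cannot be proved as it stands: four of its six implications are false.

**Example 1.1** ((iii) implies neither (i) nor (ii)). Fix $\beta\in\mathbb R$ and, for $\varepsilon\ge0$, let $P(a^\varepsilon)$ be the problem

$$\inf\ x_1\quad\text{s.t.}\quad x_2\ge\beta,\qquad \varepsilon x_1-x_2\ge-\beta,\qquad x_1+x_2\ge\beta-1.$$

For $\bar a=a^0$ the feasible set is $[-1,+\infty[\,\times\{\beta\}$, so $\mathcal S(\bar a)=\{(-1,\beta)\}$. For $\varepsilon>0$ the first two constraints give $\varepsilon x_1\ge x_2-\beta\ge0$, and $\mathcal S(a^\varepsilon)=\{(0,\beta)\}$. Thus (iii) holds, while (i) and (ii) fail.

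**Example 1.2** ((ii) implies neither (i) nor (iii)). Take $n=2$ and a single constraint, with $b=1$ and $c=\bar a=(0,1)$. The problem $P(a)$ is solvable exactly when $a=(0,s)$ with $s>0$, and then $\mathcal S(a)=\mathbb R\times\{1/s\}$. Hence (ii) holds and (iii) fails. Property (i) fails as well, since $(\varepsilon,1)\in\operatorname{dom}\mathcal F\setminus\operatorname{dom}\mathcal S$ for $\varepsilon\ne0$.

We give a short proof that, for every $\bar a\in\operatorname{dom}\mathcal S$,

$$\text{(i)}\iff\big[\text{(ii) and }\mathcal F(\bar a)\text{ contains no line}\big]\iff\big[\text{(iii) and }v_{|\operatorname{dom}\mathcal F}\text{ is upper semicontinuous at }\bar a\big].$$

The two valid implications of the original statement, (i) $\Rightarrow$ (ii) and (i) $\Rightarrow$ (iii), are thereby obtained in full. Their converses are obtained under the weakest possible additional hypotheses, since each hypothesis is a consequence of (i).

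Apart from [3], the closest precedents are the results of Fischer [5] and of Cánovas, López, Parra and Todorov [1] on perturbations of all the data, and the study [2] of $\mathcal F_{|\operatorname{dom}\mathcal F}$. For finite programs, see also Meyer [7] and Lahiri [6]. Tilting the objective to rule out multiple solutions is a classical device when $c$ may vary. The idea of imitating a tilt by a change of variables is taken from [3], where orthogonal matrices serve this purpose in one subcase. The instability behind Example 1.1 is also well known; a one-dimensional instance for the optimal value appears in [4].

Section 2 contains the two lemmas, and Section 3 proves the corrected theorem. Section 4, which is not needed for that proof, expresses (i) through the nominal problem. Section 5 compares the arguments and results with earlier ones.

## 2 Notation and two lemmas

The Euclidean norm is denoted by $\|\cdot\|$, and a prime denotes transposition. A set-valued mapping $\mathcal M$ is *lower semicontinuous* (lsc) at $\bar a$ if each open set that meets $\mathcal M(\bar a)$ also meets $\mathcal M(a)$ for all $a$ near $\bar a$. It is *upper semicontinuous* (usc) at $\bar a$ if each open set that contains $\mathcal M(\bar a)$ also contains $\mathcal M(a)$ for all $a$ near $\bar a$. It is *continuous* if it has both properties. The function $v$ is usc at $\bar a$ if, for each $\mu>v(\bar a)$, we have $v(a)<\mu$ for all $a$ near $\bar a$. For a restricted mapping, $a$ ranges only over the indicated set.

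A *Slater point* of $a$ is a point $x$ with $a_t'x>b_t$ for every $t\in T$. If one exists, $a$ satisfies the *Slater condition* (SC).

The first lemma reproduces a tilt of the objective by a left-hand side perturbation.

**Lemma 2.1** (Rank-one change of variables). *Let $p,q\in\mathcal S(\bar a)$ and $w\in\mathbb R^n$ satisfy $w'p<w'q$. Then there are parameters $a^\varepsilon\in\operatorname{dom}\mathcal F$, tending to $\bar a$ as $\varepsilon\downarrow0$, and an open set $O\ni q$ such that $\mathcal S(a^\varepsilon)\cap O=\emptyset$ for all small $\varepsilon>0$. Moreover, $a^\varepsilon\in\operatorname{dom}\mathcal S$ whenever $y\mapsto(c+\varepsilon w)'y$ attains its minimum on $\mathcal F(\bar a)$.*

**Proof.** The matrix $M_\varepsilon:=I+\varepsilon\,cw'/\|c\|^2$ tends to $I$, so it is invertible for small $\varepsilon$. Put $a_t^\varepsilon:=(M_\varepsilon^{-1})'\bar a_t$. Then $a^\varepsilon\to\bar a$ uniformly, and

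$$\mathcal F(a^\varepsilon)=M_\varepsilon\mathcal F(\bar a),\qquad c'M_\varepsilon y=(c+\varepsilon w)'y.$$

Hence $\mathcal S(a^\varepsilon)$ consists of the points $M_\varepsilon y$, where $y$ minimizes $(c+\varepsilon w)'y$ on $\mathcal F(\bar a)$. This proves the last assertion.

Comparing such a minimizer with $p$ gives $\varepsilon w'(y-p)\le c'(p-y)\le0$. Therefore, for small $\varepsilon$,

$$w'M_\varepsilon y=\Big(1+\varepsilon\frac{w'c}{\|c\|^2}\Big)w'y\le\Big(1+\varepsilon\frac{w'c}{\|c\|^2}\Big)w'p<\frac{w'p+w'q}{2}.$$

Take $O:=\{x:\ w'x>(w'p+w'q)/2\}$. $\square$

The second lemma is a form of the usual normalization argument for sublevel sets. Centering it at the optimal solution gives both the existence and the location of the perturbed solutions.

**Lemma 2.2** (Uniform growth). *Let $\mathcal S(\bar a)=\{\bar x\}$ and $r>0$. There is $\delta>0$ such that, whenever $\|a-\bar a\|_\infty<\delta$,*

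$$c'(x-\bar x)\ge\delta\|x-\bar x\|\qquad\text{for all }x\in\mathcal F(a)\text{ with }\|x-\bar x\|\ge r.\tag{1}$$

*In particular, $\operatorname{dom}\mathcal F$ and $\operatorname{dom}\mathcal S$ coincide near $\bar a$.*

**Proof.** Suppose that, for each $k\in\mathbb N$, the choice $\delta=1/k$ fails at some $a^k$ and $x^k\in\mathcal F(a^k)$. Let $z^k$ be the point of the segment $[\bar x,x^k]$ at distance $r$ from $\bar x$. Then

$$c'(z^k-\bar x)<\frac rk\qquad\text{and}\qquad (a_t^k)'z^k\ge b_t-\frac{\|\bar x\|}{k}\quad(t\in T),$$

the second inequality being true at both ends of the segment. A cluster point of $(z^k)$ is thus an optimal solution of $P(\bar a)$ at distance $r$ from $\bar x$, a contradiction.

By (1), the sublevel sets of $x\mapsto c'x$ on $\mathcal F(a)$ are compact. So $P(a)$ is solvable whenever it is consistent. $\square$

## 3 Continuity of the optimal set

**Theorem 3.1** (Corrected characterization of continuity). *For $\bar a\in\operatorname{dom}\mathcal S$, the following are equivalent:*

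- **(i)** *$\mathcal S_{|\operatorname{dom}\mathcal F}$ is continuous at $\bar a$;*
- **(ii′)** *$\mathcal S_{|\operatorname{dom}\mathcal S}$ is lsc at $\bar a$, and $\mathcal F(\bar a)$ contains no line;*
- **(iii′)** *$\mathcal S(\bar a)$ is a singleton, and $v_{|\operatorname{dom}\mathcal F}$ is usc at $\bar a$.*

**Proof.** [(i) $\Rightarrow$ (ii′)] Lower semicontinuity passes to the subset $\operatorname{dom}\mathcal S$. If $p\ne q$ were both optimal, Lemma 2.1 with $w=q-p$ would contradict (i). So $\mathcal S(\bar a)=\{\bar x\}$. A direction $d\neq\mathbf 0_n$ of a line in $\mathcal F(\bar a)$ would be orthogonal to $c$ and to every $\bar a_t$, because these linear forms are bounded below on the line. Then $\bar x+d$ would be a second optimal solution.

[(ii′) $\Rightarrow$ (iii′)] As $\mathcal F(\bar a)$ is nonempty and contains no line, the vectors $\bar a_t$ span $\mathbb R^n$. Choose a basis $\bar a_{t_1},\dots,\bar a_{t_n}$, and suppose that $p\ne q$ are both optimal. The vectors

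$$w=\sum_{i=1}^n\lambda_i\bar a_{t_i},\qquad\lambda_1,\dots,\lambda_n>0,$$

form a nonempty open set, so one of them satisfies $w'p\ne w'q$, say $w'p<w'q$.

On $\mathcal F(\bar a)$, the quantities $c'y$ and $\bar a_{t_i}'y$ are bounded below. An upper bound on $(c+\varepsilon w)'y$, with $\varepsilon>0$, therefore bounds every $\bar a_{t_i}'y$, and hence bounds $y$. It follows that $(c+\varepsilon w)'y$ attains its minimum on $\mathcal F(\bar a)$. The parameters $a^\varepsilon$ of Lemma 2.1 thus belong to $\operatorname{dom}\mathcal S$, contradicting (ii′). So $\mathcal S(\bar a)$ is a singleton.

Now let $\mu>v(\bar a)$. Every $a\in\operatorname{dom}\mathcal F$ close enough to $\bar a$ lies in $\operatorname{dom}\mathcal S$ by Lemma 2.2, and $\mathcal S(a)$ meets $\{x: c'x<\mu\}$ by (ii′). Hence $v(a)<\mu$.

[(iii′) $\Rightarrow$ (i)] Write $\mathcal S(\bar a)=\{\bar x\}$, fix $r>0$, and take $\delta$ from Lemma 2.2. For $a\in\operatorname{dom}\mathcal F$ close enough to $\bar a$, we have $v(a)<c'\bar x+\delta r$. Lemma 2.2 then gives

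$$\emptyset\ne\mathcal S(a)\subset\{x:\|x-\bar x\|<r\}.$$

Since $r$ is arbitrary, both semicontinuity properties follow. $\square$

**Corollary 3.2.** *Let $\bar a\in\operatorname{dom}\mathcal S$ be such that $\mathcal F(\bar a)$ contains no line and $\mathcal F_{|\operatorname{dom}\mathcal F}$ is lsc at $\bar a$. Then* (i), (ii) *and* (iii) *are equivalent.*

**Proof.** For $\mu>v(\bar a)$, the open set $\{x:c'x<\mu\}$ meets $\mathcal F(\bar a)$, so it meets $\mathcal F(a)$ for all $a\in\operatorname{dom}\mathcal F$ near $\bar a$. Thus $v_{|\operatorname{dom}\mathcal F}$ is usc at $\bar a$, and Theorem 3.1 applies. $\square$

## 4 Characterizations in terms of the nominal problem

We now determine which uniquely solvable problems satisfy (i). We use an observation from Case 1 of the proof of [3, Theorem 4.11], which is immediate from the definitions. For $u\in\mathbb R^n$ and $\varepsilon>0$,

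$$x\in\mathcal F(\bar a+\varepsilon u)\ \text{ and }\ u'x<0\quad\Longrightarrow\quad x\text{ is a Slater point of }\bar a.\tag{2}$$

The arguments below are close in spirit to the analysis of $\mathcal F_{|\operatorname{dom}\mathcal F}$ in [2]. Singleton feasible sets, and to our recollection feasible sets contained in a ray, already occur there as special cases. We claim no priority for isolating them.

**Theorem 4.1** (Characterization through the nominal data). *Let $\mathcal S(\bar a)=\{\bar x\}$, and put*

$$R:=\{s\bar x:s>0\},\qquad T^*:=\{t\in T:\ b_t\,c'\bar x>0\}.$$

*Then $\mathcal S_{|\operatorname{dom}\mathcal F}$ is continuous at $\bar a$ if and only if at least one of the following holds:*

- **(a)** *$\bar a$ satisfies SC;*
- **(b)** *$\bar x=\mathbf 0_n$;*
- **(c)** *$\mathcal F(\bar a)=\{\bar x\}$;*
- **(d)** *$\mathcal F(\bar a)\subset R$, and some $y\in\mathcal F(\bar a)$ satisfies $\inf_{t\in T^*}(\bar a_t'y-b_t)>0$, where $\inf\emptyset=+\infty$.*

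**Proof.** *Sufficiency.* By Theorem 3.1, it is enough to show that $v_{|\operatorname{dom}\mathcal F}$ is usc at $\bar a$.

Under (a), the segment from $\bar x$ to a Slater point contains Slater points arbitrarily close to $\bar x$. Since $T$ is compact, each of them remains feasible under small perturbations. Under (b), $\bar x$ is feasible for every parameter. Under (c), Lemma 2.2 applies to both $c$ and $-c$. For each $r>0$, it shows that $\mathcal F(a)\subset\{x:\|x-\bar x\|<r\}$ for all $a$ near $\bar a$. Upper semicontinuity follows in these three cases.

Assume now that (d) holds and (c) fails. Then $c'\bar x\ne0$, since otherwise all feasible points would be optimal. Suppose that $a^k\to\bar a$ in $\operatorname{dom}\mathcal F$, with $v(a^k)\ge\mu>c'\bar x$, and choose $x^k\in\mathcal F(a^k)$. Moving the point $y$ of (d) towards $\bar x$, we may assume that $c'y<\mu$.

Since $\mathbf 0_n\notin\mathcal F(\bar a)$, some $b_t$ is positive, so $\|x^k\|$ is bounded away from zero. Along a subsequence,

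$$x^k/\|x^k\|\to d,\qquad 1/\|x^k\|\to\sigma\ge0,$$

and $\bar a_t'd\ge\sigma b_t$ for all $t$. Consequently $(\bar x+sd)/(1+s\sigma)\in\mathcal F(\bar a)\subset R$ for every $s\ge0$, which forces $d=\bar x/\|\bar x\|$. Setting $\theta_k:=\|y\|/\|x^k\|$, we obtain $\theta_kx^k\to y$.

For large $k$, the number $c'x^k$ has the sign of $c'\bar x$, and $\theta_kc'x^k<\mu\le c'x^k$. Hence $(\theta_k-1)c'\bar x<0$. This gives

$$(a_t^k)'(\theta_kx^k)\ge\theta_kb_t\ge b_t\qquad\text{for }t\notin T^*.$$

For large $k$, the point $\theta_kx^k$ also satisfies all constraints indexed by $T^*$, by (d) and the uniform convergence of $(a_t^k)'(\theta_kx^k)$ to $\bar a_t'y$. Thus $v(a^k)\le\theta_kc'x^k<\mu$, a contradiction.

*Necessity.* Assume continuity, and suppose that (a), (b) and (c) fail. Continuity implies that

$$\text{every open set containing }\bar x\text{ meets }\mathcal F(a)\text{ for all }a\in\operatorname{dom}\mathcal F\text{ near }\bar a.\tag{3}$$

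If $y\in\mathcal F(\bar a)\setminus R$, then $\bar x\notin\mathbb R_+y$, so there is $u$ with $u'\bar x<0\le u'y$. The set $\mathcal F(\bar a+\varepsilon u)$ contains $y$ and, by (2), misses $\{x:u'x<0\}$. This contradicts (3). Hence $\mathcal F(\bar a)\subset R$.

Take a feasible point $y=s\bar x\ne\bar x$. Then $s>0$ and $(s-1)c'\bar x>0$. Suppose that the infimum in (d) is zero for this $y$, and define

$$a_t^\varepsilon:=\bar a_t-\min\{\varepsilon,\ \bar a_t'y-b_t\}\frac{y}{\|y\|^2},\qquad O:=\{x:\ y'x>0,\ (y'x-\|y\|^2)\,c'\bar x<0\}.$$

Then $a^\varepsilon\to\bar a$ in $\mathcal C(T,\mathbb R^n)$, $y\in\mathcal F(a^\varepsilon)$ and $\bar x\in O$. By (3), there is $x\in O\cap\mathcal F(a^\varepsilon)$ for small $\varepsilon>0$.

Since $y'x>0$, we have $\bar a_t'x\ge(a_t^\varepsilon)'x\ge b_t$ for all $t$. So $x\in R$, and we may write $x=\theta y$, where $(\theta-1)c'\bar x<0$ because $x\in O$. Choose $t\in T^*$ with $\bar a_t'y-b_t\le\varepsilon$. Then $(a_t^\varepsilon)'y=b_t$, and

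$$(a_t^\varepsilon)'x-b_t=(\theta-1)b_t<0.$$

This contradiction proves (d). $\square$

**Corollary 4.2** (Finitely many constraints). *Let $T$ be finite and $\mathcal S(\bar a)=\{\bar x\}$. Then $\mathcal S_{|\operatorname{dom}\mathcal F}$ is continuous at $\bar a$ if and only if $\bar a$ satisfies SC, or $\bar x=\mathbf 0_n$, or $\mathcal F(\bar a)\subset\{s\bar x:s>0\}$.*

**Proof.** Both (c) and (d) imply $\mathcal F(\bar a)\subset R$. Conversely, suppose that this inclusion holds and that $y=s\bar x\ne\bar x$ is feasible. Then $(s-1)c'\bar x>0$, so $\bar a_t'y-b_t\ge(s-1)b_t>0$ on the finite set $T^*$. Thus (d) holds. $\square$

**Remark.** Finiteness cannot be dropped. For the problem $\inf x$ subject to $tx\ge t$, $t\in[0,1]$, the feasible set is $[1,+\infty[$ and $\bar x=1$. However, $a_t^\varepsilon=t-\frac12\min\{\varepsilon,t\}$ gives $\mathcal S(a^\varepsilon)=\{2\}$.

**Corollary 4.3** (Continuity of the unrestricted mapping). *Let $\bar a\in\operatorname{dom}\mathcal S$. Then $\mathcal S$ is continuous at $\bar a$ if and only if $\mathcal S(\bar a)$ is a singleton $\{\bar x\}$ and either $\bar a$ satisfies SC or $\bar x=\mathbf 0_n$.*

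**Proof.** Either alternative places $\bar a$ in the interior of $\operatorname{dom}\mathcal F$, so sufficiency follows from Theorem 4.1. Conversely, continuity gives $\mathcal S(\bar a)=\{\bar x\}$ by Theorem 3.1. If $\bar x\ne\mathbf 0_n$, then $\mathcal S(\bar a-\varepsilon\bar x)$ meets $\{x:\bar x'x>0\}$ for small $\varepsilon>0$, and (2) yields SC. $\square$

## 5 Comparison with earlier results

### 5.1 Left-hand side perturbations

The only earlier argument for the equivalence that we know of in this model is the one in [3].

To derive uniqueness, that argument separates three positions of the optimal set relative to the origin. The last requires a continuous family of orthogonal matrices. Lemma 2.1 treats all positions with one explicit matrix. The argument in [3] also does not ensure that the perturbed problems are solvable, and Example 1.2 shows that this cannot always be arranged.

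To derive continuity, [3] passes through semicontinuity of the optimal value, closedness of the graph of $\mathcal S$, equiboundedness and stability of solvability, with the help of three external results. Inequality (1) replaces this chain. The first step in [3] is the assertion that $\mathcal F_{|\operatorname{dom}\mathcal F}$ is lsc at a uniquely solvable problem, and this is what fails in Example 1.1.

### 5.2 Perturbations of all the data

Suppose that $a$, $b$ and $c$ may all vary, and that the nominal problem is solvable and has no line in its feasible set. By [5, Theorem 4.2], as reported in [3, Section 5.3], the optimal set mapping is then lsc exactly when the solution is unique and the feasible set mapping is lsc. In that model, the latter property amounts to SC.

Corollary 4.3 shows that fixing $b$ and $c$ adds just one case of continuity, namely a unique solution at the origin. By Theorem 4.1, restricting further to consistent perturbations adds precisely cases (c) and (d).
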